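# A SHORT PROOF OF WELL-POSEDNESS AND CONVERGENCE FOR THE SAKAWA–SHINDO ALGORITHM

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ**

Nous donnons une démonstration courte d'un résultat de J. F. Bonnans : pour des pas assez petits, l'algorithme de Sakawa et Shindo est bien défini, le critère décroît et le gradient projeté tend vers zéro. Les hypothèses sont les siennes : données régulières, contrôles à valeurs dans un convexe compact, états uniformément bornés, coût convexe en le contrôle à un terme quadratique près. Une même inégalité fournit l'existence des itérés et la décroissance du critère.

**ABSTRACT**

We give a short proof of a result of J. F. Bonnans: for small enough steps, the Sakawa–Shindo algorithm is well defined, the cost decreases and the projected gradient tends to zero. The hypotheses are his: smooth data, a compact convex control set, uniformly bounded states, and a running cost that is convex in the control up to a quadratic term. One inequality gives both the existence of the iterates, through a contraction, and the decrease of the cost, through the mean value theorem. The iterates also turn out to be unique.

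## I - INTRODUCTION

The problem studied here is to minimize a cost along the solutions of a controlled differential equation, the control taking its values in a compact convex set. In the method of Y. Sakawa and Y. Shindo [6], the new control minimizes at each time the Hamiltonian plus a quadratic penalty on the change of control. The Hamiltonian is evaluated with the old costate but with the new state, so the step is implicit.

J. F. Bonnans [2] proved that, for small steps, the iterates exist and their projected gradients tend to zero. The analysis has been extended to stochastic problems [3] and, recently, to systems with delays [4]. The proof in [2] consists of three separate arguments.

- Existence comes from solving a closed-loop differential equation. This takes a Hölder estimate for the feedback, a time discretization and a compactness argument. For a $C^2$ running cost, [2, Remark 2.2] indicates a shorter route through a Lipschitz feedback.
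- The decrease of the cost comes from expanding the Hamiltonian to second order, once in the control and once in the state, and integrating by parts. This is also the method of [4, Proposition 5].
- The projected gradient is handled by a passage to the limit almost everywhere. In [4, Proposition 6] this is replaced by a Lipschitz estimate for the costate.

Our observation is that the estimate which shortens the third argument also makes the first two unnecessary. We let the control, the state and the costate in $H_u$ come from three independent controls. The resulting map satisfies a one-sided Lipschitz inequality, (2.12) below. Under the hypotheses of [2], and for small steps, we obtain the following.

- Applied to two candidates for the new control, the inequality shows that the step is the fixed point of a contraction (Theorem 2.1).
- Applied to a point between the old and the new control, it gives the decrease of the cost (Theorem 3.1).
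- The convergence theorem of [2] then follows by summation (Theorem 3.2). So does the weak convergence of a subsequence to an optimal control, when the cost is convex and the sum of the steps diverges (Theorem 3.3).

Only two facts about differential equations enter the argument: Gronwall's estimate for the state and costate, and the formula for $\nabla J$, which is already needed to interpret the theorem. No result of [2] is used.

The tools are classical, and our contribution is their arrangement. The costate estimate is used for (3.2) as in [4]. The pair (3.1)–(3.2) is an instance of the "sufficient decrease and relative error" scheme of [1], and the mean value argument is adapted from the usual descent lemma for gradient methods. An iterative solution of the implicit step of a related monotonic method appears in [5]. The variant of the algorithm that keeps the old state is viewed as a time discretization of a gradient flow in [7].

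## II - THE ALGORITHM AND ITS WELL-POSEDNESS

Let $T>0$ and let $U\subset\mathbb R^m$ be nonempty, compact and convex. We write $|\cdot|$ for Euclidean norms, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the scalar product and norm of $L^2(0,T;\mathbb R^m)$. The measurable controls with values in $U$ form a closed, bounded, convex subset $\mathcal U$ of this space.

The state $y_u$ and the cost of a control $u$ are given by

$$\dot y_u=f(y_u,u,t),\qquad y_u(0)=0, \tag{2.1}$$

$$J(u)=\int_0^T l(y_u,u,t)\,dt+g(y_u(T)). \tag{2.2}$$

A control $u\in\mathcal U$ is *admissible* if $y_u$ exists on $[0,T]$. The Hamiltonian and the augmented Hamiltonian are

$$H(y,a,p,t)=l(y,a,t)+p\cdot f(y,a,t),\qquad K_\varepsilon(y,a,b,p,t)=H(y,a,p,t)+\frac{|a-b|^2}{2\varepsilon}. \tag{2.3}$$

The subscripts $y$ and $u$ on $f,l,g,H$ denote derivatives in the state and control variables. The costate $p_u$ solves

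$$-\dot p_u=H_y(y_u,u,p_u,t),\qquad p_u(T)=g_y(y_u(T)). \tag{2.4}$$

*Algorithm 1*

Start from an admissible $u^0$ and positive steps $\varepsilon_k$. For $k\ge1$, put $v=u^{k-1}$ and $\varepsilon=\varepsilon_k$, and take for $u^k$ an admissible control $u$ such that

$$u(t)\ \text{ minimizes }\ K_\varepsilon\big(y_u(t),\,\cdot\,,v(t),p_v(t),t\big)\ \text{ over } U,\quad\text{for a.e. } t.\qquad\square \tag{2.5}$$

We assume throughout the hypotheses of [2]:

(2.6) $f$ and $g$ are of class $C^2$.

(2.7) $l,\ l_y,\ l_u,\ l_{yy},\ l_{yu}$ are continuous.

(2.8) For some $R$, every admissible $u$ satisfies $|y_u(t)|<R$ on $[0,T]$.

(2.9) For some $\mu>0$, the function $l(y,\cdot,t)+\mu|\cdot|^2$ is convex whenever $|y|<R$.

Note that $l_u$ need not be Lipschitz in the control.

*Remark 2.1.*

Since $u^0$ is admissible, (2.8) makes every $u\in\mathcal U$ admissible. This point is tacit in [2], and we verify it in the Annex. Also, the costate of [2] is the opposite of ours. Its terminal condition there should read $p(T)=-g_y$, as the identity $\nabla J=H_u$ used there requires. □

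*Theorem 2.1.*

Assume (2.6)–(2.9). There is $\varepsilon_0>0$ such that, if $\varepsilon_k\le\varepsilon_0$ for all $k$, Algorithm 1 defines one and only one sequence $\{u^k\}$ of admissible controls. □

For $u,z,v\in\mathcal U$, define

$$G(u,z,v)(t)=H_u\big(y_z(t),u(t),p_v(t),t\big),\qquad \nabla J(u)=G(u,u,u). \tag{2.10}$$

Part (iii) of the next lemma justifies the notation $\nabla J$.

*Lemma 2.1.*

The functions $J$ and $G$ are bounded, and there is $L>0$ such that the following hold for all controls in $\mathcal U$.

(i) For each $t$, the function $H(y_z(t),\cdot,p_v(t),t)+\frac L2|\cdot|^2$ is convex on $U$.

(ii) We have

$$\|G(u,z',v')-G(u,z,v)\|\le L\big(\|z-z'\|+\|v-v'\|\big), \tag{2.11}$$

$$\langle G(u',z',v')-G(u,z,v),\,u-u'\rangle\le L\,\|u-u'\|\,\big(\|u-u'\|+\|z-z'\|+\|v-v'\|\big). \tag{2.12}$$

(iii) If $d=u-v$, then $\frac{d}{ds}J(v+sd)=\langle\nabla J(v+sd),d\rangle$ for $0\le s\le1$. □

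*Proof of Lemma 2.1.*

The states are uniformly bounded by (2.8). So are the costates, since (2.4) is linear with bounded coefficients. Hence $J$ and $G$ are bounded, and (i) follows from (2.9) and a bound on $f_{uu}$.

On bounded sets, uniformly in $t$, the functions $f$, $g_y$ and $H_y$ are Lipschitz in $(y,u,p)$, and $H_u$ is Lipschitz in $(y,p)$. Here we use that both mixed derivatives of $l$ exist and agree, by Schwarz's theorem. Gronwall's lemma, applied to (2.1) and then to (2.4), gives

$$\|y_u-y_v\|_\infty+\|p_u-p_v\|_\infty\le C\|u-v\|.$$

This proves (2.11), after enlarging $L$. The gradient of a convex function is monotone, so (i) gives

$$\langle G(u',z,v)-G(u,z,v),u-u'\rangle\le L\|u-u'\|^2 .$$

Together with (2.11), written for $u'$, this gives (2.12).

Part (iii) is the classical adjoint formula. Put $w=v+sd$, and let $\eta$ solve $\dot\eta=f_y\eta+f_ud$, $\eta(0)=0$, with coefficients evaluated along $(y_w,w)$. The remainder $r=y_{w+hd}-y_w-h\eta$ satisfies $\dot r=f_yr+O(h^2)$, so $r=O(h^2)$ uniformly. Therefore

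$$\frac{d}{ds}J(v+sd)=\int_0^T(l_y\cdot\eta+l_u\cdot d)\,dt+p_w(T)\cdot\eta(T).$$

Since $\frac{d}{dt}(p_w\cdot\eta)=-l_y\cdot\eta+p_w\cdot f_ud$, the right-hand side equals $\int_0^T H_u\cdot d\,dt$. □

From now on we set $\varepsilon_0=1/(4L)$.

Let $\varepsilon>0$ and $u,z,v\in\mathcal U$, and suppose that $u(t)$ minimizes $K_\varepsilon(y_z(t),\cdot,v(t),p_v(t),t)$ over $U$ for a.e. $t$. Integrating the first-order optimality condition in time gives

$$\langle\varepsilon\,G(u,z,v)+u-v,\ u-w\rangle\le0\qquad\text{for all } w\in\mathcal U. \tag{2.13}$$

*Proof of Theorem 2.1.*

Fix $v\in\mathcal U$ and $\varepsilon\le\varepsilon_0$. For $z\in\mathcal U$, the function $K_\varepsilon(y_z(t),\cdot,v(t),p_v(t),t)$ is strictly convex by (i). Let $(Sz)(t)$ be its minimizer over $U$. By uniqueness and the compactness of $U$, this minimizer is a continuous function of $(t,v(t))$. Thus $S$ maps $\mathcal U$ into itself, and (2.5) says exactly that $u=Su$.

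Let $u=Sz$ and $u'=Sz'$. Write (2.13) for each of them, with the other as $w$, and add. By (2.12),

$$\|u-u'\|^2\le\varepsilon\langle G(u',z',v)-G(u,z,v),u-u'\rangle\le\tfrac14\|u-u'\|\big(\|u-u'\|+\|z-z'\|\big).$$

Hence $\|Sz-Sz'\|\le\frac13\|z-z'\|$, and $S$ has exactly one fixed point in the complete metric space $\mathcal U$. □

## III - GLOBAL CONVERGENCE

We first estimate a single step, with no restriction on its size.

*Theorem 3.1.*

Assume (2.6)–(2.9). Let $\varepsilon>0$, let $u,v\in\mathcal U$ satisfy (2.5), and put $d=u-v$. Then

$$J(u)-J(v)\le-\Big(\frac1\varepsilon-2L\Big)\|d\|^2, \tag{3.1}$$

$$\varepsilon\langle\nabla J(u),u-w\rangle\le(1+\varepsilon L)\,\|d\|\,\|u-w\|\qquad\text{for all }w\in\mathcal U.\qquad\square \tag{3.2}$$

*Proof*

By the mean value theorem, $J(u)-J(v)=\langle\nabla J(x),d\rangle$ for some $x=u-sd$ with $0<s<1$. Apply (2.12) to the triples $(x,x,x)$ and $(u,u,v)$, and divide by $s$:

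$$\langle\nabla J(x)-G(u,u,v),d\rangle\le L\big(s+s+(1-s)\big)\|d\|^2\le2L\|d\|^2 .$$

By (2.13) with $z=u$ and $w=v$, we have $\langle G(u,u,v),d\rangle\le-\|d\|^2/\varepsilon$. The sum of these two inequalities is (3.1).

For (3.2), take $z=u$ in (2.13) and use $\|\nabla J(u)-G(u,u,v)\|\le L\|d\|$, which is a case of (2.11). □

*Remark 3.1.*

Theorem 3.1 of [2] is printed with $2/\varepsilon$ in place of $1/\varepsilon$. This is a misprint: its proof yields $1/\varepsilon$, and no larger multiple is possible. Indeed, take $f=g=0$, $l=u$, $U=[-1,1]$, $v=0$ and $\varepsilon\le1$. Then $u=-\varepsilon$ and $J(u)-J(v)=-\|d\|^2/\varepsilon$. □

Let $P$ be the projection of $L^2$ onto $\mathcal U$; it acts pointwise as the projection onto $U$. Since $w=P(u-\varepsilon\gamma)$ satisfies $\langle u-\varepsilon\gamma-w,u-w\rangle\le0$ when $u\in\mathcal U$, we have

$$\|u-w\|^2\le\varepsilon\langle\gamma,u-w\rangle\qquad\text{for } u\in\mathcal U,\ \ w=P(u-\varepsilon\gamma). \tag{3.3}$$

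We can now prove the main theorem of [2].

*Theorem 3.2.*

Assume (2.6)–(2.9), and let $\varepsilon_k\le\varepsilon_0$ for all $k$. Then the sequence generated by Algorithm 1 satisfies

$$J(u^k)\le J(u^{k-1}),\quad\text{with equality only if } u^k=u^{k-1}, \tag{3.4}$$

$$\|u^k-u^{k-1}\|\to0, \tag{3.5}$$

$$\|u^k-P(u^k-\varepsilon_k\nabla J(u^k))\|\to0.\qquad\square \tag{3.6}$$

*Proof*

Put $d^k=u^k-u^{k-1}$. Since $2L\le1/(2\varepsilon_k)$, inequality (3.1) gives (3.4) and, by summation,

$$\sum_{k\ge1}\frac{\|d^k\|^2}{\varepsilon_k}\le2\big(J(u^0)-\inf_{\mathcal U}J\big)<\infty . \tag{3.7}$$

As $\varepsilon_k\le\varepsilon_0$, this implies (3.5). Now take $w=P(u^k-\varepsilon_k\nabla J(u^k))$ in (3.2). With (3.3) we get $\|u^k-w\|\le\frac54\|d^k\|$, which proves (3.6). □

The convex case needs only another choice of $w$. It is treated in [2, Theorem 3.3] by monotone operator theory, under the condition $\liminf\varepsilon_k>0$. A result stating that the iterates form a minimizing sequence is given in [3]. We denote by $D$ the diameter of $\mathcal U$.

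*Theorem 3.3.*

In addition to the hypotheses of Theorem 3.2, suppose that $J$ is convex on $\mathcal U$ and that $\sum\varepsilon_k=\infty$. Then $J(u^k)\to\inf_{\mathcal U}J$. The sequence $\{u^k\}$ has weak limit points in $L^2$, and each of them is an optimal control. □

*Proof*

Put $e_k=J(u^k)-\inf_{\mathcal U}J$. By convexity, $J(u^k)-J(w)\le\langle\nabla J(u^k),u^k-w\rangle$ for all $w\in\mathcal U$. So (3.2) gives $\varepsilon_ke_k\le\frac54D\|d^k\|$, and (3.7) gives $\sum\varepsilon_ke_k^2<\infty$. Since $e_k$ is nonincreasing and $\sum\varepsilon_k=\infty$, we get $e_k\to0$.

The set $\mathcal U$ is weakly sequentially compact. The function $J$ is convex, and Lipschitz by Lemma 2.1, hence weakly lower semicontinuous on $\mathcal U$. The last assertion follows. □

## IV - COMPARISON WITH THE PROJECTED GRADIENT STEP

This section is not needed for the theorems above. It recovers Proposition 4.1 of [2] without the geometric lemma proved in the annex of that paper.

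*Proposition 4.1.*

Assume (2.6)–(2.9) and fix $v\in\mathcal U$. For $\varepsilon\le\varepsilon_0$, let $u_\varepsilon$ solve (2.5). For $\varepsilon>0$, put $\hat u_\varepsilon=P(v-\varepsilon\nabla J(v))$. If $\hat u_\rho\ne v$ for some $\rho>0$, then

$$\frac{\|u_\varepsilon-\hat u_\varepsilon\|}{\|\hat u_\varepsilon-v\|}\to0\qquad\text{as }\varepsilon\to0.\qquad\square$$

*Proof*

By (2.13), $u_\varepsilon=P(v-\varepsilon G(u_\varepsilon,u_\varepsilon,v))$. Since $G$ is bounded and $P$ is nonexpansive, $u_\varepsilon$ and $\hat u_\varepsilon$ tend to $v$ in $L^2$. By (2.11) and the uniform continuity of $H_u$ on bounded sets,

$$\|u_\varepsilon-\hat u_\varepsilon\|\le\varepsilon\|G(u_\varepsilon,u_\varepsilon,v)-G(v,v,v)\|=o(\varepsilon).$$

On the other hand, the inequality characterizing the projection $\hat u_\varepsilon$, tested with $\hat u_\rho$, gives

$$\varepsilon\langle\nabla J(v),\hat u_\varepsilon-\hat u_\rho\rangle\le\langle\hat u_\varepsilon-v,\hat u_\rho-\hat u_\varepsilon\rangle\le D\|\hat u_\varepsilon-v\| .$$

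The scalar product on the left tends to $\langle\nabla J(v),v-\hat u_\rho\rangle$, which is positive by (3.3). So $\|\hat u_\varepsilon-v\|\ge c\,\varepsilon$ for some $c>0$ and all small $\varepsilon$. □

## V - CONCLUSION

Under the hypotheses of [2], the well-posedness and convergence of the algorithm for small steps reduce to Lemma 2.1 and the optimality condition (2.13). No closed-loop equation has to be solved, and no second-order expansion of the cost is needed. The proof also gives uniqueness of the iterates, which [2] asserts only for a $C^2$ running cost, and shows that the lower bound on $J$ assumed there holds automatically.

## REFERENCES

[1] H. ATTOUCH - J. BOLTE - B. F. SVAITER
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods.
Math. Program. 137, pp. 91–129, 2013.

[2] J. F. BONNANS
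On an algorithm for optimal control using Pontryagin's maximum principle.
INRIA Research Report 254, 1983; SIAM J. Control Optim. 24, pp. 579–588, 1986. Statement numbers refer to the report.

[3] J. F. BONNANS - J. GIANATTI - F. J. SILVA
On the convergence of the Sakawa-Shindo algorithm in stochastic control.
Math. Control Relat. Fields 6, pp. 391–406, 2016.

[4] R. KATZ - F. CALÀ CAMPANA - G. GIORDANO
Sakawa-Shindo algorithm for optimal control of time-delay systems, with applications to epidemiology.
arXiv:2604.25279, 2026.

[5] J. SALOMON - G. TURINICI
A monotonic method for solving nonlinear optimal control problems.
arXiv:0906.3361, 2009.

[6] Y. SAKAWA - Y. SHINDO
On global convergence of an algorithm for optimal control.
IEEE Trans. Automat. Control AC-25, pp. 1149–1153, 1980.

[7] D. SETHI - D. ŠIŠKA
The modified MSA, a gradient flow and convergence.
arXiv:2212.05784, 2022.

## ANNEX

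*Lemma 1*

Assume (2.6) and (2.8). If some $u^0\in\mathcal U$ is admissible, then every $u\in\mathcal U$ is admissible. □

*Proof*

Multiply $f$ by a smooth, compactly supported function of $y$ equal to $1$ for $|y|\le R+1$. The modified state equation has a unique solution $\tilde y_u$ on $[0,T]$ for every $u\in\mathcal U$. By Gronwall's lemma, $M(u)=\|\tilde y_u\|_\infty$ is continuous on $\mathcal U$.

If $M(u)\le R+1$, then $\tilde y_u$ solves (2.1), so $u$ is admissible and $M(u)<R$. Thus $M$ takes no value in $[R,R+1]$. Since $\mathcal U$ is connected and $M(u^0)<R$, we have $M<R$ on all of $\mathcal U$. □
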